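# Low-Complexity Kernel-Free Online Prediction with Gaussian Process Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an online predictor of binary labels from features in $\mathbb R^d$ that uses no kernel. Up to polylogarithmic factors, it nevertheless satisfies the regret guarantee of every Gaussian process classifier whose kernel is a mixture of Gaussian bumps, against comparators with polylogarithmically bounded logits. This class contains the RBF, Matérn and rational quadratic kernels with any length scale per coordinate, and nonstationary kernels that use arbitrary widths at arbitrary places. The kernel may be chosen after seeing the data, and differently in different regions. The regret is controlled by the effective dimension of the kernel on the observed features. Up to the same factors, no predictor does better, even if it knows the kernel and the features in advance. For fixed $d$ and i.i.d. features from any distribution, each sample is processed in polylogarithmic time with high probability. None of these factors depends on the range of scales in the data.

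## 1 Introduction

**Online prediction with side information.** An online predictor receives a feature vector $z_t\in\mathbb R^d$, assigns probabilities to the label $l_t$, and pays the logarithmic loss once the label is revealed. Gaussian process (GP) classifiers have a precise guarantee for this task. On every sequence, their regret against a logit function $f$ is at most $\frac12\|f\|_K^2$ plus a log-determinant [16]. Up to a logarithm, this second term is the *effective dimension* of the kernel $K$ on the observed features. The bound thus reflects both the regularity of $f$ and the actual configuration of the data. However, the kernel must be chosen well, and the standard computation is cubic in the sample size.

Lhéritier and Cazals [19] avoid both difficulties by running context tree switching on a k-d tree whose pivots are the sample points in order of arrival. Their predictor has no scale parameter and takes $O(\log n)$ time per sample in probability. Its normalized loss converges to the conditional entropy. They compare it empirically with a mixture of GP classifiers. They leave open how well such a construction copes with multiple scales, and whether its loss admits finite length bounds in terms of the complexity of the source. Behind these questions lies a more basic one: must a fast predictor without scale parameters give up the guarantee of a well chosen GP?

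**Previous works.** Finite length bounds are known for Mondrian forests [21], hierarchical nets [17], chaining [8] and online wavelet expansions [20]. They are stated in terms of prunings, or of Hölder and Besov regularity, and do not give the effective dimension of a kernel on a given sample.

For a kernel fixed in advance, projection methods reduce the time per sample to a polynomial in the effective dimension [5, 13]. For the square loss and a Gaussian kernel of fixed width on a bounded domain, this is polylogarithmic [13]. Near-linear batch factorizations are known for Green's functions on homogeneously spread points [22]. For the logistic loss, Jézéquel, Gaillard and Rudi [14] obtain a bound of order $\|f\|_K^2+B\cdot(\text{effective dimension})$ in cubic total time, where $B$ bounds the logits. They ask for the lowest complexity compatible with optimal regret. Adaptation to the width is usually obtained by aggregating GPs over a grid (e.g., [15, 19]), which requires running each of them.

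**Contributions.** We show that in fixed dimension only polylogarithmic factors need be given up. Our predictor has two main properties.

First, it is nearly optimal for all kernels of a large class at once, and for each sample separately (Theorems 1 and 2). The class is indexed by an arbitrary measure on centers and widths, so it is infinite-dimensional. As a special case, the regret against a network of $k$ Gaussian units is $k$ times a polylogarithm, whatever their centers and widths.

Second, for i.i.d. features its time per sample is $O(\log^{3d}N)$ with high probability, where $N$ bounds the number of samples. No density, bounded support or separation of the points is assumed.

The construction combines the arrival-order pivots of [19] with range trees [3] and defensive forecasting [24]. The forecaster defeats a Gaussian mixture martingale [4, 7] in every cell, in the spirit of online multicalibration [11]. Passing from such tests to regret is an idea used in [9]. The analysis uses box decompositions [2], data-adapted multiwavelets [1, 12], local expansions of Gaussians [10], and a curvature inequality from [14]. The link with kernels is Lemma 5: if a covariance is a mixture of sparse vectors, its effective dimension controls its diagonal. Proofs are in Appendix A.

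## 2 Basic definitions and notations

Logarithms are natural unless a base is shown. The letter $C$ denotes constants depending only on $d$. We fix an upper bound $N\ge16$ on the number of samples; Section 6.1 gives a horizon-free version.

At time $t$ the predictor sees $z_t$, outputs a logit $a_t$, and then sees $l_t\in\{0,1\}$. It gives probability $\sigma(a_t)=1/(1+e^{-a_t})$ to the label 1 and pays $\ell(a_t,l_t)$, where $\ell(a,l)=\log(1+e^a)-la$. We write
$$\xi_t\equiv l_t-\sigma(a_t),\qquad s_t\equiv\sigma(a_t)(1-\sigma(a_t)).$$
A *box* is a product of $d$ intervals, possibly unbounded or reduced to points. The regret against $f:\mathbb R^d\to\mathbb R$ on a box $R$ is
$$\operatorname{Reg}_n(f;R)\equiv\sum_{t\le n:\ z_t\in R}\big[\ell(a_t,l_t)-\ell(f(z_t),l_t)\big].$$
We omit $R$ when $R=\mathbb R^d$. The polynomials of degree at most $m$ in each variable form the space $\mathcal P_m$.

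For a positive semidefinite operator $G$ of finite rank, let
$$\operatorname{df}(G)\equiv\operatorname{tr}\,G(G+I)^{-1}.$$
The *effective dimension* $\operatorname{df}_n(K;R)$ is this quantity for the Gram matrix of $K$ on the samples $z_t\in R$, $t\le n$.

A *bump mixture* is specified by a positive diagonal matrix $\Theta$ and a $\sigma$-finite measure $\pi$ on pairs $\omega=(c,h)\in\mathbb R^d\times(0,\infty]$. It is the kernel
$$K(z,z')=\int g_\omega(z)g_\omega(z')\,\pi(d\omega),\qquad g_\omega(z)\equiv\exp\big(-|\Theta z-c|^2/h^2\big),\tag{1}$$
with $g_\omega\equiv1$ if $h=\infty$. Its reproducing kernel Hilbert space $\mathcal H_K$ consists of the functions $f=\int w(\omega)g_\omega\,\pi(d\omega)$ with $w\in L^2(\pi)$. The norm $\|f\|_K$ is the smallest possible $\|w\|$. We denote by $\mathcal K_N$ the set of bump mixtures whose *amplitude* $\sup_z\int g_\omega(z)\,\pi(d\omega)$ is at most $N$.

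Taking the centers $c$ distributed according to Lebesgue measure gives all kernels
$$K(z,z')=\int\exp\big(-|\Theta(z-z')|^2/2h^2\big)\,\nu(dh),\qquad \nu\text{ a finite measure on }(0,\infty],$$
with amplitude at most $2^{d/2}K(z,z)$. By Schoenberg's theorem [23], these are, up to the scaling $\Theta$, all continuous radial kernels that are positive definite in every dimension. Other choices of $\pi$ let the variance, width and smoothness vary from place to place.

## 3 The range-tree defensive distribution

We define a distribution $P_{\rm rd}$ by attaching a sequential test to each cell of a range tree and predicting so that no test gathers much evidence.

**Coordinatewise search trees.** For each coordinate $j$ we maintain a ternary tree whose nodes are subsets of $\mathbb R$. It starts as the single leaf $\mathbb R$. When $z_t$ arrives, we find the leaf containing $x=z_t[j]$. If this leaf is an open interval $I$, it receives the children
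$$I\cap(-\infty,x),\qquad\{x\},\qquad I\cap(x,\infty).$$
If it is a singleton, nothing changes. The *path* of $x$ runs from the root to $\{x\}$. Let $D$ be the largest number of nodes on a path, over all coordinates and all $t\le n$. Always $D\le n+1$.

A *cell* is a product of $d$ bounded nodes, one from each tree. The point $z_t$ *visits* the at most $D^d$ cells formed from its paths. Nodes created after time $t$ do not contain $z_t[j]$. Hence every cell is visited by exactly the samples it contains.

**Local tests.** Set $m\equiv2\lceil24\log N\rceil$ and $\varepsilon\equiv N^{-13}$. For a cell $\gamma$, map each side increasingly and affinely onto $(-1,1)$, or to $0$ if it is a singleton. Let $\psi_\gamma(z)$ list the tensor Chebyshev polynomials of degree at most $2m$ in each of these normalized coordinates. With $\tau(a)\equiv1-2\sigma(a)$, define
$$\phi_\gamma(z,a)\equiv\big(1,\ a,\ \tau(a),\ \tau(a)a,\ \tau(a)a^2\big)\otimes\psi_\gamma(z).$$
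Write $\phi_t=\phi_\gamma(z_t,a_t)$. With sums over the past visits to $\gamma$, put
$$S_\gamma\equiv\sum\xi_t\phi_t,\qquad V_\gamma\equiv\varepsilon I+\sum|\xi_t|\,\phi_t\phi_t^\top .$$
The evidence against the predictor in $\gamma$ is the Gaussian mixture
$$M_\gamma\equiv\mathbb E_{\theta\sim\mathcal N(0,\varepsilon^{-1}I)}\exp\sum\Big[\xi_t\,\theta^\top\phi_t-\tfrac12|\xi_t|(\theta^\top\phi_t)^2\Big]
=\frac{\exp\big(\frac12S_\gamma^\top V_\gamma^{-1}S_\gamma\big)}{\det(V_\gamma/\varepsilon)^{1/2}}.\tag{2}$$
It equals 1 before the first visit.

**Definition of $P_{\rm rd}$.** At time $t$, let $F$ be the sum of $M_\gamma$ over the cells visited by $z_t$. Let $F_l(a)$ be the value this sum would take after predicting $a$ and observing $l$. The predictor outputs an $a_t\in[-\log N,\log N]$ such that
$$\max\{F_0(a_t),F_1(a_t)\}\le e^{C/N}F.\tag{3}$$
Section 5 specifies the choice and proves (3). We set $P_{\rm rd}(l^n|z^n)\equiv\exp(-\sum_{t\le n}\ell(a_t,l_t))$.

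**Remark 1.** The predictions do not change if the coordinates are separately translated or multiplied by positive constants.

## 4 Universality with respect to kernels

The main result holds for individual sequences. The box, the kernel and the comparator may all depend on the data.

**Theorem 1.** *Let $n\le N$, and let $z^n$ and $l^n$ be arbitrary. Consider any box $R$, any $K\in\mathcal K_N$, and any $f\in\mathcal H_K$ with $|f(z_t)|\le B$ at the samples in $R$. Write $\operatorname{df}=\operatorname{df}_n(K;R)$ and $\Lambda\equiv C\,D^d(\log N)^{3d/2+5}$. Then $P_{\rm rd}$ satisfies*
$$\operatorname{Reg}_n(f;R)\le\Lambda\Big[(1+B)(1+\operatorname{df})+\|f\|_K\sqrt{1+\operatorname{df}}\Big],\tag{4}$$
*and consequently*
$$\operatorname{Reg}_n(f;R)\le\tfrac12\|f\|_K^2+2\Lambda^2(1+B)(1+\operatorname{df}).\tag{5}$$
*If the features are i.i.d., from any distribution, then $D\le4\log_2N$ with probability at least $1-4d/N$.*

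The bound can be summed over any partition into boxes, with a different kernel and scaling $\Theta$ in each box. The next result shows that the effective dimension is the right quantity for every kernel and every sample.

**Theorem 2.** *Fix any positive semidefinite kernel $K$, any $z^n$, and any predictor, which may know both. There are labels $l^n$ and a function $f\in\mathcal H_K$ with $\max_t|f(z_t)|\le\sqrt{\log2n}$ such that*
$$\operatorname{Reg}_n(f)\ge\tfrac12\|f\|_K^2+\tfrac18\operatorname{df}_n(K)-1.$$

To prove Theorem 1, we first show that on every box the residuals $\xi_t$ behave like noise. We then bound the regret by the wavelet coefficients of $f$, and bound those by the effective dimension.

**A Bernstein inequality on every box.**

**Lemma 1.** *Let $E$ be a disjoint union of at most $b$ boxes. Let $q\in\mathcal P_m$ satisfy $\sup_E|q|\le U$, let $\beta\in\{0,1\}$, and put $u_t\equiv q(z_t)-\beta a_t$. With $\rho^2\equiv C\,b\,D^d(\log N)^{d+1}$,*
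$$\Big|\sum\xi_tu_t\Big|\le\rho\Big(\sum s_tu_t^2\Big)^{1/2}+\rho^2\Big(\max|u_t|+\frac{U+\beta}{N^3}\Big),$$
*where the sums and the maximum run over $t\le n$ with $z_t\in E$.*

**A multiscale oracle inequality.** The following objects are used only in the analysis. Fix a box $R$ containing at least one sample, and consider only the samples in $R$. Let $Q$ be a half-open cube containing them. *Dyadic boxes* are obtained from $Q$ by repeated halving, taking the coordinates in cyclic order. Any two are nested or disjoint. A set *cuts* another if it meets it without containing it. Let $J\equiv\lceil\log_{3/2}N\rceil$.

**Lemma 2.** *There is a binary tree of regions with root $Q$, in which the children partition their parent, such that:*

1. *each leaf contains exactly one distinct sample location, and each root-to-leaf path has at most $J$ internal regions;*
2. *each region is a disjoint union of at most $4dJ$ half-open boxes;*
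3. *each dyadic box cuts at most $J$ internal regions.*

In each box of each internal region, place the tensor grid of $(m+1)^d$ Chebyshev nodes. Give these auxiliary points equal weights with total $1/N$, and give each sample weight 1. Let $\mu$ be the resulting measure and $\|\cdot\|$ the norm of $L^2(\mu)$. The auxiliary points keep least-squares polynomials from being too large between the samples.

For an internal region $v$, let $\mathcal V_v\equiv\{q\mathbf 1_v:q\in\mathcal P_m\}\subset L^2(\mu)$. For a leaf $v$, let $\mathcal V_v$ consist of all functions supported on $v$. Let $\Pi_v$ be the orthogonal projector onto $\mathcal V_v$. For an internal region $v$ with children $v_0,v_1$, set
$$W_v\equiv\Pi_{v_0}+\Pi_{v_1}-\Pi_v .$$
Since $\mathcal V_v\subset\mathcal V_{v_0}\oplus\mathcal V_{v_1}$, the $W_v$ are mutually orthogonal projectors.

**Lemma 3.** *For every function $f$ with $|f(z_t)|\le B$ at the samples in $R$,*
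$$\operatorname{Reg}_n(f;R)\le C\,D^d(\log N)^{d+4}\Big(1+B+\frac{\|f\|}{\sqrt N}+\sum_v\min\{1+B,\|W_vf\|\}\Big).$$

**From sparse bumps to the effective dimension.** A bump of any width is close to a function with few nonzero wavelet components.

**Lemma 4.** *Let $\Theta=I$. There are functions $\tilde g_\omega$, measurable in $\omega$, such that $(g_\omega-\tilde g_\omega)^2\le N^{-3}g_\omega$ on $Q$, and $W_v\tilde g_\omega\ne0$ for at most $C(\log N)^{d/2+1}$ regions $v$.*

A mixture of bumps is in general not sparse, and its wavelet components may be strongly correlated. The next lemma shows that sparsity of the individual bumps is enough.

**Lemma 5.** *Let $(W_v)$ be mutually orthogonal projectors in a Euclidean space. Let $(u_\omega)$ be vectors with $\int\|u_\omega\|^2d\pi<\infty$, each having at most $k$ nonzero components $W_vu_\omega$, where $k\ge1$. Put $\Sigma\equiv\int u_\omega\otimes u_\omega\,d\pi$. For every $w\in L^2(\pi)$ and $b>0$, the vector $x=\int w(\omega)u_\omega\,d\pi$ satisfies*
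$$\sum_v\min\{b,\|W_vx\|\}\le6k\,b\operatorname{df}(\Sigma)+3k\,\|w\|\sqrt{\operatorname{df}(\Sigma)}.$$

**Universality with respect to kernels.** Theorem 1 follows by applying Lemma 5 to the functions of Lemma 4 and inserting the result in Lemma 3.

**Remark 2.** No predictor satisfies such a theorem for all stationary kernels. Let $d=1$ and let the $z_t$ be rationally independent, as they are almost surely under a density. Always choose the label that the predictor finds less likely. By Kronecker's theorem, some $f(z)=\cos\lambda z$ approximates the signs $2l_t-1$, so the regret is at least $n/3$. Yet for $K(z,z')=\cos\lambda(z-z')$ we have $\|f\|_K\le1$, $B\le1$ and $\operatorname{df}\le2$.

**Remark 3.** Some dependence on the order or the precision of the features is also necessary. Let $z_t=100^{j_t}$, where the integers $j_t$ perform a binary search, and again choose the less likely label. The search can be steered so that $l_t=\mathbf 1\{j_t<j_*\}$ for some half-integer $j_*$. Let $g$ be the bump with center 0 and width $100^{j_*}$. The regret against $2g-1$ is at least $n/3$, although $K=g\otimes g+1$ has rank two.

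## 5 Online algorithm

### 5.1 Algorithm

**Outline.** Visited cells are kept in a balanced dictionary. Each stores $S_\gamma$, $V_\gamma^{-1}$ and $M_\gamma$. A sample is processed in three steps.

**Step 1: Tree update.** Insert the coordinates of $z_t$ in the $d$ trees. List the visited cells and initialize the new ones.

**Step 2: Prediction.** For a visited cell and a candidate pair $(a,l)$, write $\phi=\phi_\gamma(z_t,a)$, $\xi=l-\sigma(a)$, $x=\phi^\top V_\gamma^{-1}S_\gamma$ and $y=\phi^\top V_\gamma^{-1}\phi$. By Gaussian integration, the update would multiply $M_\gamma$ by
$$(1+|\xi|y)^{-1/2}\exp\frac{2\xi x+\xi^2y-|\xi|x^2}{2(1+|\xi|y)}.\tag{6}$$
This gives $F_0(a)$ and $F_1(a)$. The prediction is chosen as follows.

- If $F_1(\log N)\ge F_0(\log N)$, output $\log N$.
- Otherwise, if $F_0(-\log N)\ge F_1(-\log N)$, output $-\log N$.
- Otherwise, bisect $[a^-,a^+]=[-\log N,\log N]$, maintaining $F_1(a^-)\ge F_0(a^-)$ and $F_1(a^+)\le F_0(a^+)$. When $a^+-a^-\le N^{-30}$, output $a^-$.

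**Step 3: Updates.** After observing $l_t$, update $S_\gamma$ and $M_\gamma$ in each visited cell. Update $V_\gamma^{-1}$ by the Sherman–Morrison formula.

### 5.2 Correctness

**Lemma 6.** *For every $a$, we have $\sigma(a)F_1(a)+(1-\sigma(a))F_0(a)\le F$. The output of Step 2 satisfies (3).*

### 5.3 Complexity

We count comparisons, arithmetic operations and evaluations of elementary functions. The vector $\phi_\gamma$ has $5(2m+1)^d$ entries, so the linear algebra costs $O(\log^{2d}N)$ per cell. Only the five-dimensional factor of $\phi_\gamma$ depends on $a$. After computing one $5\times5$ matrix and one 5-vector, (6) therefore costs $O(1)$ for each of the $O(\log N)$ candidates. The total is $O(D^d\log^{2d}N)$ operations per sample.

Suppose now that the features are i.i.d. In one coordinate, break ties with independent uniform marks and insert the marked values in an ordinary binary search tree. This is a random binary search tree, so its height $T$ satisfies $\mathbb E2^T\le\frac14\binom{N+3}{3}\le N^3$ [6, Sec. 12.4].

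Let the value $x$ first occur at time $t$. Each pivot on the path of $x$ is the earliest sample in the closed interval between that pivot and $x$. It is thus sample $t$ or one of its ancestors in the marked tree, and the path has at most $T+2$ nodes. Hence $\mathbb E2^D\le4dN^3$, and Markov's inequality gives
$$\mathbb P(D>4\log_2N)\le4d/N.\tag{7}$$
Outside this event, every sample is processed in $O(\log^{3d}N)$ operations.

**Remark 4.** If each coordinate is a $b$-bit integer, with $b\le N$, one can use a fixed balanced tree on the $2^b$ values and create its nodes on demand. The proofs are unchanged, and $D\le b+2$ for every order of arrival.

## 6 Applications

### 6.1 Normalized log loss convergence

Let $P_K(l^n|z^n)$ be the probability assigned by the exact Bayesian GP classifier with kernel $K$ and logistic link. The *horizon-free* version of $P_{\rm rd}$ restarts on consecutive blocks of lengths $N=16,32,64,\dots$

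**Corollary 1.** *Parts (i) and (ii) hold for all sequences of length $n\le N$.*

*(i) Let $K\in\mathcal K_N$, and let $B$ bound the GP posterior mode in absolute value at the samples. Then*
$$-\log P_{\rm rd}(l^n|z^n)\le-\log P_K(l^n|z^n)+2\Lambda^2(1+B)(1+\operatorname{df}_n(K)).$$

*(ii) Let $f=\sum_{i\le k}\beta_ig_{\omega_i}$, with arbitrary centers and widths, $\sum\beta_i^2\le N$ and $\max_t|f(z_t)|\le B$. Then*
$$\operatorname{Reg}_n(f)\le\Lambda(2+B)(1+k).$$

*(iii) For i.i.d. samples from any distribution of $(Z,L)$, the horizon-free version satisfies*
$$\limsup_n-\tfrac1n\log P_{\rm rd}(L^n|Z^n)\le H(L|Z)\quad\text{a.s.}$$

Part (ii) quantifies the cost of multiple scales: it depends on the number of components and not on the ratios of their widths. Part (iii) is pointwise universality in the sense of [19], without absolute continuity. It extends to any finite alphabet by predicting the bits of the label one at a time, with one predictor per prefix.

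Rates follow by rescaling the kernel. Suppose that $\operatorname{df}_n(K/\lambda)=O((n/\lambda)^{\eta})$ for $1\le\lambda\le n$. Applying (5) to $K/\lambda$ with $\lambda=n^{\eta/(1+\eta)}$ gives regret $O(\Lambda^2n^{\eta/(1+\eta)})$ against each fixed $f\in\mathcal H_K$. The predictor knows neither $K$ nor $\eta$.

### 6.2 Two-sample testing

Following [18], draw each $l_t$ by a fair coin and then draw $z_t$ from the distribution $P_{l_t}$. Reject the hypothesis $P_0=P_1$ as soon as $2^nP_{\rm rd}(l^n|z^n)\ge1/\alpha$. By Ville's inequality, this test has level $\alpha$. Define the maximum mean discrepancy
$$\operatorname{MMD}_K\equiv\sup_{\|f\|_K\le1}\Big(\int f\,dP_1-\int f\,dP_0\Big).$$

**Corollary 2.** *Let $K\in\mathcal K_N$ satisfy $\sup_zK(z,z)\le1$, and let $\alpha,\delta\in(0,1)$. With probability at least $1-\delta-4d/N$, the test rejects by time $n\le N$ provided that*
$$n\operatorname{MMD}_K^2\ge C\Big((\log N)^{5d+10}+\log\frac1{\alpha\delta}\Big).$$

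The bound holds for the best such kernel, and no data are set aside to select it.

## 7 Outlook

Several questions remain. First, the exponents of the logarithms grow linearly with $d$ and have not been optimized. The results concern fixed dimension, and we make no claim about practical performance. Second, the factor $1+B$, which also appears in [14], is absent from the bound for exact Bayesian inference. Removing it would cover nearly deterministic labels with sharp decision boundaries. Third, the bumps within a box share one scaling $\Theta$, so additive kernels are not covered in general. Finally, one may ask which parts of the result survive when features are accessible only through distances.

## A Proofs

**Proof of Lemma 1.** We use (3), which is proved independently in Lemma 6.

*One cell.* Consider the sum of $M_\gamma$ over all cells visited so far. In each round, at most $(N+1)^d$ cells enter with value 1, and the sum is then multiplied by at most $e^{C/N}$. Thus $M_\gamma\le CN^{d+1}$ at all times.

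The vector $\phi_\gamma$ has at most $C\log^dN$ entries, each bounded by $\log^2N$. Hence $\log\det(V_\gamma/\varepsilon)\le C\log^{d+1}N$. By (2),
$$S_\gamma^\top V_\gamma^{-1}S_\gamma\le\kappa^2\equiv C\log^{d+1}N.$$
The Cauchy–Schwarz inequality gives, for every $\theta$,
$$\Big|\sum_{z_t\in\gamma}\xi_t\,\theta^\top\phi_t\Big|\le\kappa\Big(\sum_{z_t\in\gamma}|\xi_t|(\theta^\top\phi_t)^2+\varepsilon|\theta|^2\Big)^{1/2}.\tag{8}$$

*Covering by cells.* Take a box containing a sample, and one of its sides. Let $x\le x'$ be the extreme observed coordinate values in that side. Both are singleton nodes, so $[x,x']$ is the disjoint union of the maximal nodes it contains. The parent of such a node is an interval meeting both $[x,x']$ and its complement. It therefore lies on the path of $x$ or of $x'$. Each parent contributes at most two maximal nodes, so there are at most $4D$ of them.

Taking products and discarding cells without samples, we cover the samples in $E$ by at most $\min\{N,\,b(4D)^d\}$ disjoint cells contained in $E$. Put $\rho_0^2\equiv b(4D)^d\kappa^2\ge1$.

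*Two test functions.* By Parseval's identity, a polynomial in $\mathcal P_{2m}$ bounded by $U'$ on a cell has a Chebyshev coefficient vector of norm at most $2^{d/2}U'$. In singleton coordinates only degree zero is needed. Consequently, on each covering cell,
$$u_t=\theta^\top\phi_t,\qquad\tau(a_t)u_t^2=\theta'^\top\phi_t,\qquad\text{with }|\theta|\le C(U+\beta),\quad|\theta'|\le C(U+\beta)^2.$$
Write $X=\sum s_tu_t^2$, $Y=\sum|\xi_t|u_t^2$, $\bar u=\max|u_t|$ and $\eta=(U+\beta)/N^3$. Sum (8) over the cells and apply Cauchy–Schwarz. Since $N\varepsilon=N^{-12}$ and $|\tau|\le1$, we obtain
$$\Big|\sum\xi_tu_t\Big|\le\rho_0\big(\sqrt Y+C\eta\big),\qquad\Big|\sum\xi_t\tau(a_t)u_t^2\Big|\le\rho_0\big(\bar u\sqrt Y+C\eta^2\big).$$
For either label, $\xi_t\tau(a_t)=|\xi_t|-2s_t$. The second inequality therefore yields
$$Y\le2X+\tfrac12Y+\tfrac12\rho_0^2\bar u^2+C\rho_0\eta^2,$$
so that $\sqrt Y\le2\sqrt X+\rho_0\bar u+C\rho_0\eta$. Substituting in the first inequality proves the claim with $\rho=C\rho_0$. ∎

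**Proof of Lemma 2.** Suppose that a region $v$ contains $r\ge2$ distinct sample locations. Starting from $Q$, repeatedly pass to a half containing at least as many of these locations as the other half. Stop at the first dyadic box $I$ containing at most $2r/3$ of them. This happens because small boxes contain at most one location, and $I$ then contains more than $r/3$. Give $v$ the children $v\cap I$ and $v\setminus I$. Each contains between 1 and $2r/3$ locations, which proves part 1.

Every region is a dyadic box $O$ with $j\le J$ disjoint dyadic boxes removed. For $j\ge1$ we show that it is a disjoint union of at most $2d(2j-1)$ boxes. Let $O'$ be the smallest dyadic box containing the removed ones. The set $O\setminus O'$ is a disjoint union of at most $2d$ boxes, which settles $j=1$. If $j\ge2$, each half of $O'$ contains a removed box, and induction applies to both halves. This proves part 2.

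A dyadic box $I'$ that cuts a region also cuts its parent. If $I'$ cuts $v\cap I$, it meets $I$ without containing it. Then $I'\subset I$, so $I'$ misses $v\setminus I$. The regions cut by $I'$ thus lie on one path, which proves part 3. ∎

**Proof of Lemma 3.** *Curvature.* For $|x|\le B$ and any $a$, with $s=\sigma'(a)$,
$$\ell(a,l)-\ell(x,l)\le(l-\sigma(a))(x-a)-\frac{s\,(x-a)^2}{2(1+B)}.\tag{9}$$
This is [14, Lemma 5], and we recall a proof. The Taylor remainder is $\int_a^x(x-y)\sigma'(y)\,dy$. Put $\Delta=|x-a|$. If $|x|\le|a|$, then $\sigma'\ge s$ between $a$ and $x$, and the remainder is at least $s\Delta^2/2$. Otherwise $\Delta\le2B$. Since $\sigma'(y)\ge se^{-|y-a|}$, the remainder is then at least $s(e^{-\Delta}+\Delta-1)\ge s\Delta^2/(2+\Delta)$. Both cases give (9).

*Size of the polynomials.* We claim that every $p\in\mathcal V_v$ agrees, at the samples in $v$, with some $q\in\mathcal P_m$ such that
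$$\sup_v|q|\le CN^2\|p\|.\tag{10}$$
For a leaf, take the constant value of $p$ at its sample location. For an internal region, write $p=q\mathbf 1_v$. By discrete Chebyshev orthogonality, the supremum of $|q|$ on a box is at most $(2m+1)^d$ times its maximum on the grid. There are at most $4dJN(m+1)^d$ auxiliary points, so each has weight at least $1/(4dJN^2(m+1)^d)$. This proves (10).

We apply Lemma 1 to the sets $v\cap R$ with $b=4dJ$, so that $\rho^2\le CD^d\log^{d+2}N$. Write $x_v=\|W_vf\|$. On each child $v_i$, the function $W_vf$ restricts to an element of $\mathcal V_{v_i}$ of norm at most $x_v$. Lemma 1 with $\beta=0$, together with (10), gives
$$\Big|\sum_{z_t\in R}\xi_t\,(W_vf)(z_t)\Big|\le C\rho^2x_v.\tag{11}$$

*Pruning.* Call an internal region *large* if $x_v>1+B$. Mark the large regions and their ancestors. The maximal unmarked regions form a partition $A$ of $Q$, with
$$|A|\le\min\{N,\ 1+J\cdot\#\{\text{large regions}\}\}.$$
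Fix $c\in A$. On $c$ we have $f=\Pi_cf+r$, where $r=\sum_{v\subseteq c}W_vf$. Put $y_c=\sum_{v\subseteq c}x_v$. No region in this sum is large, so
$$\|r\|^2=\sum_{v\subseteq c}x_v^2\le(1+B)y_c,\qquad\max_t|r(z_t)|\le\|r\|\le y_c.$$

*Regret in one region.* Let $u_t=(\Pi_cf)(z_t)-a_t$, so that $f(z_t)-a_t=u_t+r(z_t)$ at the samples in $c$. Use (9), the inequality $(u+r)^2\ge u^2/2-r^2$, and $s_t\le1/4$. The regret on $c\cap R$ is at most
$$\Big[\sum\xi_tu_t-\frac{\sum s_tu_t^2}{4(1+B)}\Big]+\sum\xi_t\,r(z_t)+\frac{\|r\|^2}{8(1+B)}.$$
By (11), the last two terms total at most $C\rho^2y_c$. For the bracket, apply Lemma 1 with $\beta=1$. Here $|u_t|\le B+y_c+\log N$, and (10) allows $U=CN^2\|\Pi_cf\|$. Since $\rho\sqrt X-X/(4(1+B))\le\rho^2(1+B)$ for all $X\ge0$, the regret on $c\cap R$ is at most
$$C\rho^2\big((1+B)\log N+y_c+\|\Pi_cf\|/N\big).$$

Finally, sum over $c\in A$. We have $\sum_c\|\Pi_cf\|\le\sqrt N\|f\|$, and $\sum_cy_c$ involves only regions that are not large. The bound on $|A|$ completes the proof. ∎

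**Proof of Lemma 4.** For $h=\infty$, take $\tilde g_\omega=1$. Otherwise put $\lambda=3\log N$, and partition $Q$ into the largest congruent dyadic cubes of diameter at most $h$. At most $C\lambda^{d/2}$ of them meet the ball $|z-c|\le h\sqrt\lambda$. On the other cubes set $\tilde g_\omega=0$. This is accurate enough because $g_\omega\le N^{-3}$ there.

On a cube with center $z_0$ that meets the ball, write
$$g_\omega(z)=g_\omega(z_0)e^{-p(z)},\qquad p(z)=\frac{|z-c|^2-|z_0-c|^2}{h^2}.$$
Since $|z-z_0|\le h/2$ and $|z_0-c|\le h(\sqrt\lambda+1/2)$, we have $|p|\le\sqrt\lambda+3/4\le\lambda$. With $j=m/2\ge8\lambda$, set
$$\tilde g_\omega=g_\omega(z_0)\sum_{i<j}\frac{(-p)^i}{i!}\in\mathcal P_m.$$
Taylor's formula gives
$$|g_\omega-\tilde g_\omega|\le g_\omega\,e^{2\lambda}(e\lambda/j)^j\le g_\omega\,e^{-6\lambda},$$
which implies the required accuracy. The construction is measurable in $\omega$.

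If none of the cubes meeting the ball cuts $v$, then $\tilde g_\omega$ is a single polynomial on $v$, and $W_v\tilde g_\omega=0$. By Lemma 2, at most $C\lambda^{d/2}J$ internal regions are cut. ∎

**Proof of Lemma 5.** We use the following facts about positive semidefinite $G,G'$ and an orthogonal projector $P$:
$$\operatorname{df}(G)\le\operatorname{df}(G+G')\le\operatorname{df}(G)+\operatorname{tr}G',\qquad\operatorname{df}(PGP)\le\operatorname{df}(G),\qquad\operatorname{df}(G)\ge\frac{\operatorname{tr}G}{1+\operatorname{tr}G}.\tag{12}$$
The first holds because the derivative of $t\mapsto\operatorname{df}(G+tG')$ is $\operatorname{tr}[(I+G+tG')^{-2}G']\in[0,\operatorname{tr}G']$. The second holds because $PGP$ has the same nonzero eigenvalues as $G^{1/2}PG^{1/2}\preceq G$. The third holds because no eigenvalue exceeds the trace.

Let $\mathcal N(\omega)=\{v:W_vu_\omega\ne0\}$ and $e_v=\int\|W_vu_\omega\|^2d\pi$. Form a random set $\mathcal S$ by including each $v$ independently with probability $1/k$. Define
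$$P=\sum_{v\in\mathcal S}W_v,\qquad\Sigma_v=\int_{\{\omega:\ \mathcal N(\omega)\cap\mathcal S=\{v\}\}}W_vu_\omega\otimes W_vu_\omega\,d\pi.$$
The domains of integration are disjoint, and $Pu_\omega=W_vu_\omega$ on the domain of $\Sigma_v$. Hence $P\Sigma P\succeq\sum_v\Sigma_v$. The $\Sigma_v$ have orthogonal ranges and satisfy $\operatorname{tr}\Sigma_v\le e_v$. By (12),
$$\operatorname{df}(\Sigma)\ge\sum_v\operatorname{df}(\Sigma_v)\ge\sum_v\frac{\operatorname{tr}\Sigma_v}{1+e_v}.$$
For $v\in\mathcal N(\omega)$, the event $\mathcal N(\omega)\cap\mathcal S=\{v\}$ has probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{3k}$. Thus $\mathbb E\operatorname{tr}\Sigma_v\ge e_v/(3k)$, and taking expectations gives
$$\Gamma\equiv\sum_v\min\{1,e_v\}\le2\sum_v\frac{e_v}{1+e_v}\le6k\operatorname{df}(\Sigma).$$

The indices with $e_v\ge1$ contribute at most $b\Gamma$ to the sum in the statement. For the others, put $w_v^2=\int_{\{\omega:\,v\in\mathcal N(\omega)\}}w^2d\pi$. By Cauchy–Schwarz, $\|W_vx\|\le\sqrt{e_v}\,w_v$. Moreover $\sum_vw_v^2\le k\|w\|^2$. These indices therefore contribute at most $\sqrt{k\Gamma}\,\|w\|\le3k\|w\|\sqrt{\operatorname{df}(\Sigma)}$. ∎

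**Proof of Theorem 1.** By Remark 1 we may assume $\Theta=I$. We may also assume that $R$ contains a sample. Write $f=\int wg_\omega\,d\pi$ with $\|w\|=\|f\|_K$. Put
$$\tilde f=\int w\tilde g_\omega\,d\pi,\qquad\Sigma=\int\tilde g_\omega\otimes\tilde g_\omega\,d\pi\quad\text{on }L^2(\mu).$$
For $z\in Q$, regard $g(z)=(g_\omega(z))_\omega$ and $\tilde g(z)$ as elements of $L^2(\pi)$. Lemma 4 and the amplitude bound give
$$\|g(z)\|^2\le N,\qquad\|g(z)-\tilde g(z)\|^2\le N^{-2},\qquad\|\tilde g(z)\|^2\le4N.\tag{13}$$

The operator $\Sigma$ has the same nonzero eigenvalues as $\int\tilde g(z)\otimes\tilde g(z)\,\mu(dz)$. This operator is at most
$$2\sum_{z_t\in R}g(z_t)\otimes g(z_t)+G',$$
where $G'\succeq0$ collects the approximation errors at the samples and the contribution of the auxiliary points. By (13), $\operatorname{tr}G'\le2N\cdot N^{-2}+4N/N\le5$. The displayed sum has the nonzero eigenvalues of the Gram matrix of $K$. By (12) and $\operatorname{df}(2G)\le2\operatorname{df}(G)$,
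$$\operatorname{df}(\Sigma)\le2\operatorname{df}+5.$$

Next, (13) gives $|f-\tilde f|\le\|f\|_K/N$ on $Q$. There are fewer than $N$ internal regions, and $\mu$ has mass at most $N+1$. Hence
$$\sum_v\|W_v(f-\tilde f)\|\le\sqrt N\,\|f-\tilde f\|\le2\|f\|_K.$$
Apply Lemma 5 to $u_\omega=\tilde g_\omega$, with $k=C(\log N)^{d/2+1}$ and $b=1+B$. Together with the last two displays, it gives
$$\sum_v\min\{1+B,\|W_vf\|\}\le Ck\Big[(1+B)(1+\operatorname{df})+\|f\|_K\sqrt{1+\operatorname{df}}\Big].$$

Finally, $|f|\le\sqrt N\|f\|_K$ at the auxiliary points, so $\|f\|\le B\sqrt N+\|f\|_K$. Lemma 3 now yields (4). Inequality (5) follows from $xy\le(x^2+y^2)/2$ and $\Lambda\ge1$. The bound on $D$ is (7). ∎

**Proof of Theorem 2.** Let $G$ be the Gram matrix and $A=G(G+I)^{-1}$. Encode the labels by the signs $\zeta_t=2l_t-1$. For each $\zeta$, let
$$f=\sum_t\alpha_tK(z_t,\cdot),\qquad\alpha=\tfrac12(G+I)^{-1}\zeta.$$
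The vector of values of $f$ at the samples is $A\zeta/2$, and
$$\sum_tf(z_t)^2+\|f\|_K^2=\alpha^\top(G^2+G)\alpha=\tfrac14\zeta^\top A\zeta.$$
Since $\ell(x,l_t)\le\log2-\zeta_tx/2+x^2/8$, it follows that
$$\sum_t\ell(f(z_t),l_t)+\tfrac12\|f\|_K^2\le n\log2-\tfrac18\zeta^\top A\zeta.\tag{14}$$

Let $\zeta$ be uniform, and let $\mathcal E$ be the event $\max_t|f(z_t)|\le\sqrt{\log2n}$. The rows of $A$ have norm at most 1, so Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le1/(2n)$. As $0\le\zeta^\top A\zeta\le n$, we get
$$\mathbb E[\zeta^\top A\zeta\mid\mathcal E]\ge\operatorname{df}_n(K)-\tfrac12.$$
Given $\mathcal E$, the labels are uniform on at least $2^{n-1}$ sequences. The conditional expected loss of any predictor is thus at least $(n-1)\log2$. Comparing with (14), some $\zeta\in\mathcal E$ satisfies the claim, because $\log2+1/16<1$. ∎

**Proof of Lemma 6.** Let $l,l'$ be independent Bernoulli variables with mean $\sigma(a)$, and put $\xi=l-\sigma(a)$ and $\zeta=l-l'$. Then $\zeta$ is symmetric, $\mathbb E[\zeta\mid l]=\xi$ and $\mathbb E[\zeta^2\mid l]=|\xi|$. For every real $x$, Jensen's inequality gives
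$$\mathbb E\,e^{x\xi-x^2|\xi|/2}\le\mathbb E\,e^{x\zeta-x^2\zeta^2/2}=\mathbb E\big[\cosh(x\zeta)e^{-x^2\zeta^2/2}\big]\le1.$$
Apply this with $x=\theta^\top\phi_\gamma(z_t,a)$ inside (2), and sum over the visited cells. This proves the first claim.

In the first case of Step 2, it gives $F_0\le F_1\le F/\sigma(\log N)=(1+1/N)F$. The second case is symmetric.

In the third case, it gives $F_0(a^-)\le F$ and $F_1(a^+)\le F$. For one cell, let $S$ and $V$ be the updated statistics as functions of $a$, with $l=1$. The logarithm of the updated $M_\gamma$ has derivative
$$\dot S^\top V^{-1}S-\tfrac12S^\top V^{-1}\dot VV^{-1}S-\tfrac12\operatorname{tr}(V^{-1}\dot V).$$
Here $\|V^{-1}\|\le N^{13}$, while $|S|/N$, $|\dot S|$, $\|\dot V\|$ and the dimension are bounded by $C$ times powers of $\log N$. The derivative is therefore at most $CN^{29}$ in absolute value, and the same holds for that of $\log F_1$. Thus $F_1(a^-)\le e^{C/N}F_1(a^+)\le e^{C/N}F$. ∎

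**Proof of Corollary 1.** (i) Write the values of the GP at the samples as $G^{1/2}x$, with $x$ standard Gaussian. Then
$$P_K(l^n|z^n)=(2\pi)^{-n/2}\int e^{-\Phi(x)}dx,\qquad\Phi(x)=\sum_t\ell\big((G^{1/2}x)_t,l_t\big)+\tfrac12|x|^2.$$
The function $\Phi$ is 1-strongly convex, so $-\log P_K\ge\min\Phi$. This minimum is the loss of the posterior mode $\hat f$ plus $\frac12\|\hat f\|_K^2$. Apply (5) to $\hat f$.

(ii) Let the mixing measure put mass $N/k$ on each $\omega_i$. Then $K\in\mathcal K_N$, $\operatorname{df}\le k$ and $\|f\|_K^2\le(k/N)\sum\beta_i^2\le k$. Apply (4).

(iii) Let $f$ be constant on each box of a finite partition of $\mathbb R^d$. Apply (4) to each box, with $K\equiv1$, in each block. By (7) and the Borel–Cantelli lemma, $D\le4\log_2N$ in all but finitely many blocks, almost surely. The total regret against $f$ is thus polylogarithmic in $n$. By the strong law of large numbers, the upper limit in the statement is at most $\mathbb E\,\ell(f(Z),L)$.

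Such step functions are dense in $L^1(P_Z)$, and $\ell$ is 1-Lipschitz in its first argument. Moreover, the expected loss of the true logit clipped to $[-B,B]$ tends to $H(L|Z)$ as $B\to\infty$. Taking a sequence of step functions whose expected losses tend to $H(L|Z)$ completes the proof. ∎

**Proof of Corollary 2.** Write $\Delta=\operatorname{MMD}_K\le2$. Let $f$ be $\Delta/2$ times a function attaining the supremum that defines $\Delta$, so that $|f|\le\Delta/2\le1$. For the kernel $K/n$, the effective dimension is at most 1 and the norm of $f$ is at most $\Delta\sqrt n/2$. By (4),
$$\operatorname{Reg}_n(f)\le\Lambda(4+\Delta\sqrt n).$$
We also have
$$\log2-\ell(f(z_t),l_t)\ge(2l_t-1)f(z_t)/2-\Delta^2/32.$$
The variables $(2l_t-1)f(z_t)/2$ are independent, have mean $\Delta^2/8$, and are bounded by $\Delta/4$ in absolute value. By Hoeffding's inequality, with probability at least $1-\delta$,
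$$\log\big(2^nP_{\rm rd}(l^n|z^n)\big)\ge\tfrac3{32}n\Delta^2-\Delta\sqrt{n\log(1/\delta)}-\Lambda(4+\Delta\sqrt n).$$
Outside the event in (7), $\Lambda^2\le C(\log N)^{5d+10}$. Under the stated condition, the right-hand side is then at least $\log(1/\alpha)$. ∎
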